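# How Many Actions Can a Hierarchy of Finite Learning Automata Handle? Tight Bounds on Memory and Machine Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trees of two-action Learning Automata (LA) have been proposed as a way to learn among very many actions with limited machine accuracy. This paper determines how large the machine at each node must be when there are $R$ actions. If a node may pass two bits to its parent, one fixed deterministic automaton works for every $R$, and it converges in optimal time. If the nodes observe only the Environment's response and the hierarchy must converge, then $\Theta(\log R)$ states per node are necessary and sufficient at fixed accuracy. If the hierarchy need only choose the best action most of the time, far fewer states suffice. When the best action alone is rewarded more often than not, and responses are misread with any fixed small positive probability, the answer is $\Theta(\sqrt{\log R\,\log\log R})$. Thus, hierarchies of $N$-state automata can handle $2^{\Theta(N^2/\log N)}$ actions and no more. The lower bounds hold for arbitrary stochastic automata, which may differ from node to node.**

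Keywords: *Learning Automata (LA), Hierarchical LA, Fixed Structure LA, Machine accuracy, Finite memory, LA with many actions.*

## I. Introduction

A learning automaton repeatedly chooses an action, receives a random reward or penalty, and tries to settle on the action that is rewarded most often [2, 3]. When the number $R$ of actions is large, a vector of action probabilities has entries too small for the machine to represent. Yazidi, Zhang, Jiao and Oommen [1] proposed to overcome this by placing the actions at the leaves of a binary tree of two-action automata. We ask how far *any* such tree can overcome it.

**Hierarchical LA:** Hierarchies of LA go back to Thathachar and Ramakrishnan [4], and pursuit versions were developed in [1, 5, 6]. In [1], the nodes maintain reward estimates, whose maxima "trickle up" to the root. Its authors argue that this paradigm is unavailable to automata without estimates, such as Fixed Structure Stochastic Automata (FSSA), since each level would have to wait for the one below. More recently, Armstrong [7] studied hierarchies in which only the root observes the response. The known $\varepsilon$-optimality proofs fix the tree and let the step size tend to zero. They therefore do not say whether a machine of a given size suffices as $R$ grows.

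**Learning with finite memory:** Robbins [8] introduced finite-memory rules based on runs of equal responses. Cover and Hellman [9] solved a two-action problem with time-invariant memory, allowing arbitrarily small transition probabilities, and Hellman [10] studied the cost of giving up randomization. See [11] for a survey and [12] for a many-action automaton. Centralized algorithms can also learn while storing few words or few actions [13, 14], but their word length grows with $R$. We know of no earlier matching bounds on the size of the individual machines in a hierarchy.

**Other related research directions:** An action within $\varepsilon$ of the best can be found with probability $1-\delta$ from $O(R\varepsilon^{-2}\log(1/\delta))$ samples [15]. For small $\varepsilon$ and $\delta$, every algorithm needs this order in the worst case [16]. Our first scheme borrows the idea of a knockout tournament whose later matches are longer [17, 18]. That under-exploration compounds with depth is known for particular tree-search rules [19]. Our quadratic exponent is reminiscent of the relaxation time of the East model [20], although we use no result about that model.

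### A. Problem Statement: Finite Machines When $R$ Is Large

Suppose that each node holds an automaton with at most $N$ states, whose nonzero transition probabilities are at least $2^{-b}$. We call the hierarchy *silent* if its nodes exchange no messages. We seek the least $N$ that meets each of the two classical goals:

1. **Convergence:** with probability at least $1-\delta$, only the best action is chosen from some time on.
2. **Long-run optimality:** the expected long-run fraction of steps spent on the best action is at least $1-\delta$.

### B. Contributions of the Paper

For a fixed $\delta$ and a fixed gap between the best action and the others, our results are as follows.

| Hierarchy | Goal | States per node | Largest $R$ at fixed $b$ | Theorems |
|---|---|---|---|---|
| Two-bit messages | Either | $O(1)$ | Unbounded | 1 |
| Silent | Convergence | $\Theta((\log R)/b)$ | $2^{\Theta(N)}$ | 2, 4 |
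| Silent | Long-run optimality | $\Theta(\sqrt{\log R\log\log R})$ | $2^{\Theta(N^2/\log N)}$ | 3, 5 |

The second row holds for all $b\le\log R/\log\log R$.

The third row is the main result. It is stated for fixed $b$, and for Environments in which the value $1/2$ separates the best action from the others. For arbitrary Environments with a gap, the upper bound grows by a factor $\sqrt{\log\log R}$. The lower bound in this row assumes that the automata misread the response with some fixed positive probability, however small. The other bounds do not need this assumption.

### C. Organization of the Paper

Section II gives the model and three schemes. Section III analyzes the schemes, Section IV proves the lower bounds, and Section V concludes.

## II. The Model and the Schemes

### A. Rationale

Suppose that one good action is hidden among many identical ones. Whenever a subtree loses track of it, the ancestors receive a stretch of uninformative responses. At fixed accuracy, an $N$-state automaton forgets what it knew after $2^{O(N)}$ such responses. It then typically wastes half its time on the wrong child, which doubles the stretch seen by its parent. A sufficiently long stretch therefore grows by a power of $R$ on its way to the root.

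With messages, the descendants of a node can serve as its counter, and this problem disappears. A silent hierarchy must instead make long stretches very rare. We shall see that starting one takes about $N/\log N$ simultaneous mistakes, each of probability $2^{-\Theta(N)}$. Balancing this rarity against the damage gives $\log R\asymp N^2/\log N$.

### B. Construction of the Hierarchy

Throughout, $\log$ is the logarithm to base 2.

1. **The tree:** The $R=2^K$ actions are the leaves of a full binary tree. Leaves have height $0$ and the root has height $K$. Action $i$ is rewarded independently with probability $d_i$, and $m$ denotes the best action.
2. **The automata:** Each internal node $v$ has an automaton with at most $N$ states. Each state is labelled with a *side*, $0$ or $1$, which names a child. The initial state may be random. Different automata use independent randomness.
3. **One step:** The current labels define a path from the root to a leaf, whose action is played. The automata on this path are *active*. Each reads the response and moves according to a stochastic matrix, $P_v^1$ on a reward and $P_v^0$ on a penalty. Inactive automata keep their states.
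4. **Machine accuracy:** Every nonzero entry of these matrices is at least $2^{-b}$, for an integer $b\ge1$.
5. **Reading errors:** Each active automaton independently misreads the response with probability $\nu\in[0,1/4]$. It thus sees action $i$ rewarded with probability $d_i'=\nu+(1-2\nu)d_i$.

This defines a silent hierarchy. In a hierarchy with messages, the active automata update from the bottom up, and each also receives an error-free message from its active child.

Fix $\Delta,\delta\in(0,1/4]$. An Environment is *$\Delta$-separated* if $d_m\ge d_i+\Delta$ for all $i\ne m$. It is *$\Delta$-split* if $d_m\ge1/2+\Delta$ and $d_i\le1/2$ for all $i\neq m$. Split Environments are separated.

We write $v_h$ for the ancestor of the best action at height $h$. These nodes form the *optimal path*. The side of $v_h$ that leads to the best action is *inward*, and the other is *outward*.

### C. The Algorithms

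The first scheme uses messages of two bits, a *score tick* and a *clock tick*. By convention, a leaf sends a clock tick whenever it is played, and a score tick whenever its parent reads a reward.

**Begin Algorithm TICK** (parameter $M$)

1. *Wait.* Activate child 0 until it sends a clock tick. Then do the same with child 1.
2. *Race.* In each round, activate each child once. Record the *lead*, which is the number of score ticks from child 0 minus the number from child 1. Stop after the first round in which the lead is $\pm M$, or child 0 has sent $M$ clock ticks in the race.
3. *Lock.* Choose child 0 forever if the lead is nonnegative, and child 1 otherwise. Forward all but every sixth of its score ticks, and all but every third of its clock ticks. No ticks are sent before locking.

**End Algorithm TICK**

The other two schemes are silent. Each node groups its activations into *frames* of $F$ steps and keeps one side throughout a frame. Since $F$ is common to all nodes, the frames stay aligned, and each frame plays a single action $F$ times.

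**Begin Algorithm FREEZE** (parameter $n$, with $F=\max(n,\lceil K/b\rceil)+1$)

1. An unfrozen node of height $h$ chooses its side for each frame with a fair coin.
2. In the first $\lceil h/b\rceil$ steps it tosses one coin per step. The probabilities of heads are powers of two in $[2^{-b},1/2]$ with product $2^{-h}$.
3. If all these coins show heads and the first $n$ readings are rewards, then at the end of the frame it freezes on its current side forever.

**End Algorithm FREEZE**

**Begin Algorithm POINTER** (parameters $r<F$, with $\rho=2^{-r}$)

1. Each node keeps a *pointer* to one side. In each frame it follows the pointer with probability $1-\rho$ and takes the other side with probability $\rho$.
2. The frame is a *success* for the node if it reads $F$ rewards.
3. In the *split version* only, the frame is also declared a success, independently, with probability $\sigma=2^{r-F}$.
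4. After a success, the pointer is set to the side just played.

**End Algorithm POINTER**

### D. Remarks

1. TICK is deterministic and has $O(M^2)$ states.
2. FREEZE stores a position in the frame, a side and one flag, and has two frozen states. It has at most $4F+2$ states and accuracy $b$.
3. POINTER needs one fair coin per step. The first $r$ tosses of a frame decide whether the node departs from its pointer in its next frame, and the remaining tosses implement Step 3. A position, a pointer, a side and three flags give at most $32F$ states, with $b=1$.
4. None of the schemes needs to know $\nu$.
5. The silent model includes all FSSA. It also includes every variable-structure rule that uses only its own choices and responses and is implemented in finite registers.

## III. Proofs of Convergence

### A. One Machine for Every Number of Actions

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $M=\lceil C\varepsilon^{-2}\ln(2/\delta)\rceil$. For every $K$ and every Environment, TICK locks on one action within $4(M+7)R$ steps. With probability at least $1-\delta$, the reward probability of that action exceeds $d_m-\varepsilon$.

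*Proof:* Put $a=6/5$ and $c=3/2$, and regard leaves as locked. A node races only after both its children have locked, so a locked node always plays the same leaf.

Consider $n$ consecutive activations of a locked node of height $k$, during which $S$ rewards are read at the bottom. The node sends $S/a^k$ score ticks, up to an error of 6, and $n/c^k$ clock ticks, up to an error of 3. This follows by induction on $k$, because $\frac56\cdot6+1=6$ and $\frac23\cdot3+1=3$.

Hence a locked child of height $k$ sends a clock tick within $4c^k$ activations, and a race between two such children lasts at most $(M+3)c^k$ rounds. If $t_k$ is the largest number of activations needed to lock at height $k$, then $t_{k+1}\le2t_k+2(M+7)c^k$. Since $t_0=0$, we obtain $t_K\le4(M+7)R$.

Now put $\varepsilon_k=(\varepsilon/20)(9/10)^k$. Consider a race between children of height $k$ whose leaves have values of $d'$ differing by at least $\varepsilon_k$. Let $W_n$ be the rewards of the better leaf minus those of the worse leaf after $n$ rounds. If the worse leaf wins, one of the following occurs:

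- $W_n\le-(M-12)a^k$ for some $n$;
- $W_n\le12a^k$ for some $n\ge(M-3)c^k$.

For $M\ge500/\varepsilon$, the second event implies $W_n\le\varepsilon_kn/2$.

By Hoeffding's lemma, $\exp(-\lambda W_n+n(\lambda\varepsilon_k-\lambda^2/2))$ is a supermartingale for $\lambda>0$. The maximal inequality, with $\lambda=2\varepsilon_k$ and $\lambda=\varepsilon_k/2$ respectively, bounds the two probabilities by

$$\exp\big(-2(M-12)\varepsilon_ka^k\big)\quad\text{and}\quad\exp\big(-(M-3)\varepsilon_k^2c^k/8\big).$$

Both are at most $\exp(-\kappa M\varepsilon^2\,1.08^k)$ for an absolute $\kappa>0$. Their sum over $k$ is at most $\delta$ when $C$ is large.

Outside these events, the races on the optimal path lose less than $\sum_{k\ge0}\varepsilon_k=\varepsilon/2$ in $d'$, and hence less than $\varepsilon$ in $d$. □

Taking $\varepsilon=\Delta$ gives convergence in every $\Delta$-separated Environment. The running time matches the lower bound of [16], which allows unlimited memory.

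### B. Convergence without Messages

**Theorem 2:** Let $n=\lceil(2/\Delta)\ln(K^2/\delta)\rceil$. In every $\Delta$-separated Environment, FREEZE converges to the best action with probability at least $1-\delta$. It has $O(K/b+\Delta^{-1}\log(K/\delta))$ states.

*Proof:* Put $w_*=(d_m')^n$ and $w=\max_{i\ne m}(d_i')^n$. Then $w/w_*\le(1-\Delta/2)^n\le\delta/K^2$.

Consider only the frames up to and including the first one in which a node of the optimal path freezes outward. Suppose that $v_h$ is active and unfrozen in such a frame, and let $k\le h$ be the height of the lowest unfrozen node on the path. The best action is then played with probability at least $2^{-(h-k+1)}$, in which case $v_k$ freezes with probability $w_*2^{-k}$.

Thus the frame freezes one of $v_1,\dots,v_h$ with probability at least $w_*2^{-h-1}$. The expected number of these frames is therefore at most $h2^{h+1}/w_*$. Each freezes $v_h$ outward with probability at most $w2^{-h-1}$. The probability of any outward freezing is consequently at most $\sum_hhw/w_*\le\delta$.

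As long as no node has frozen outward, every frame freezes a further node of the path with probability at least $w_*2^{-K-1}$, until none remains. □

### C. Long-Run Optimality with Far Fewer States

Let $\rho=2^{-r}$ be the largest power of two not exceeding $\delta/(8K)$. For an integer $q\geq 1$ specified below, let $F=\lceil4(q+1)r/\Delta\rceil$.

**Theorem 3:** POINTER spends an expected long-run fraction at least $1-\delta$ of its steps on the best action in each of the following cases.

(a) The Environment is $\Delta$-separated, the basic version is used, and $q=\lceil\sqrt K\rceil$. For fixed $\Delta$ and $\delta$, this takes $O(\sqrt K\log K)$ states.

(b) The Environment is $\Delta$-split, the split version is used, and $q=\lceil\sqrt{K/r+3}\rceil$. For fixed $\Delta$ and $\delta$, this takes $O(\sqrt{K\log K})$ states. Moreover, from any setting of the pointers, they lead to the best action after an expected $R^{1+o(1)}$ steps.

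*Proof:* Let $w_*$ be a node's success probability in a frame on the best action, and let $w$ be the largest success probability on any other action. Note that $e^{-\Delta F/2}\le\rho^{2q+2}$.

In case (a), $w/w_*\le e^{-\Delta F/2}$. In case (b), $w\le\sigma+2^{-F}=(1+\rho)\sigma$ and $w_*\ge2^{-F}e^{\Delta F/2}$. In both cases,

$$w/w_*\le\rho^{2q}/2.\tag{1}$$

The pointers form a finite Markov chain from frame to frame. Let $\mu$ be its Cesàro limiting distribution, which is stationary. Call an outward pointer on the optimal path *wrong*. Let $J$ be the number of wrong pointers, and put $\mu_j=\mu(J=j)$.

*Step 1: Simultaneous mistakes are rare.* When $J=j$, the best action is played with probability $\rho^j(1-\rho)^{K-j}\ge\rho^j/2$. Such a frame creates no wrong pointer and corrects each wrong one with probability $w_*$.

In any other frame, only the node at which the played path leaves the optimal path can become wrong. It does so with probability at most $w$. Equating the stationary flows between $\{J\le j\}$ and $\{J>j\}$ gives

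$$\mu_{j+1}\rho^{j+1}w_*/2\le\mu_jw.$$

By (1), $\mu_{j+1}\le\rho^q\mu_j$ for $j<q$. Hence $\mu_j\le\rho^{qj}$ for $j\le q$.

Let $T$ be the largest expected number of frames needed to reach $J=0$, over all settings of the pointers. The stationary mass of $\{J>q\}$ is its entry rate times its mean sojourn time, so

$$\mu(J>q)\le\rho^{q^2}wT.\tag{2}$$

*Step 2: Recovery needs few frames on the best action.* Let $\ell$ be the height of the lowest wrong pointer, with $\ell=K+1$ when $J=0$. Suppose that $J>0$, and let $p$ be the probability that the next frame plays the best action.

Then $\ell$ increases with probability at least $pw_*$. The pointers below $\ell$ are correct, so the played path leaves the optimal path below $\ell$ with probability at most $p$. Thus $\ell$ decreases with probability at most $pw$, and by at most $K$. Its drift is at least $p(w_*-Kw)\ge pw_*/2$.

By optional stopping, the expected number $T_0$ of frames on the best action until $J=0$ satisfies

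$$T_0\le2K/w_*.\tag{3}$$

*Step 3: The total recovery time.* In case (a), we always have $p\ge\rho^K$. Then (1) and (3) give $wT\le\rho^{1-K}$, and (2) gives $\mu(J>q)\le\rho$.

In case (b), the same argument shows that $T$ is finite. Fix the initial pointers, and let $T_h$ be the expected number of frames in which $v_h$ is active until $J=0$. Write $T_h=T_h^++T_h^-$, according to whether its pointer is correct or wrong at the start of the frame. Clearly $(1-\rho)T_h^+\le T_{h-1}$.

An active wrong pointer is corrected with probability at least $\rho\sigma$. An active correct pointer is spoiled with probability at most $\rho w$. Corrections outnumber spoilings by at most one, so $\rho\sigma T_h^-\le\rho wT_h^++1$. Therefore

$$T_h\le\frac{2+\rho}{1-\rho}\,T_{h-1}+\frac1{\rho\sigma}\le2(1+2\rho)T_{h-1}+\frac1{\rho\sigma}.$$

Since $(1+2\rho)^K\le2$, iteration gives

$$T\le2R\left(\frac{2K}{w_*}+\frac1{\rho\sigma}\right).$$

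This is at most $2R(2K+1)2^F=R^{1+o(1)}$, which proves the claim about time. It also gives $wT\le2R(1+2/\rho)\le R/\rho^2$. As $\rho^{q^2}\le\rho^3/R$, inequality (2) again yields $\mu(J>q)\le\rho$.

In both cases $\mu_0\ge1-3\rho$. The long-run fraction is therefore at least $(1-3\rho)(1-\rho)^K\ge1-\delta$. □

## IV. Proofs of the Lower Bounds

In this section the hierarchy is silent and otherwise arbitrary. The *fair* Environment has $d_i=1/2$ for all $i$. The Environment $E_i$ differs from it only in having $d_i=3/4$. Each $E_i$ is $\Delta$-split, so the bounds apply to both classes of Environments.

Let $\Lambda\ge3bN$ be an integer. In the fair Environment, the state of $v$, observed at its own activations, is a Markov chain with matrix $Q_v=(P_v^0+P_v^1)/2$. By a *class* we mean a closed communicating class of $Q_v$. A class cannot be left in any Environment.

The nonzero entries of $Q_v$ are at least $2^{-b-1}$, and shortest paths have fewer than $N$ transitions. Hence the expected time to enter a class, and every expected hitting time within a class, is at most

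$$N2^{(b+1)N}\le2^\Lambda.\tag{4}$$

### A. The Upper Nodes Commit Blindly

Let $I$ be a uniformly random leaf, and let $v_h$ be its ancestors.

**Lemma 1:** Jointly with the run in $E_I$, one can construct a family of classes $(C_v)$ that is independent of $I$ and has the following property. For each $h$, outside an event of probability at most $2^{\Lambda-h}$, the node $v_h$ enters $C_{v_h}$ if it is activated infinitely often.

*Proof:* Give every automaton its own random sequence, which also determines its initial state and its reading errors. Give every leaf $i$ its own sequence of uniform variables, and reward its $n$-th use when the $n$-th variable is at most $d_i$. Each subtree, observed at its own activations, then behaves as it would if run in isolation.

Run the subtree of $v$ in isolation in the fair Environment. Let $C_v$ be the class that $v$ enters, and let $\tau_v$ be the time this takes. These variables are independent of $I$.

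If $I$ is not played in those $\tau_v$ steps, the isolated run in $E_I$ is identical up to time $\tau_v$. Given $v_h=v$, the leaf $I$ is uniform among $2^h$ leaves. It is therefore played in those steps with probability at most $2^{-h}E\tau_v\le2^{\Lambda-h}$. □

**Theorem 4:** If a silent hierarchy converges to the best action with probability at least $3/4$ in every $E_i$, then $3bN\ge K-2$.

*Proof:* In $E_i$, each reading takes either value with conditional probability at least $1/4$. Almost surely, the root therefore enters a class and visits all its states infinitely often. Convergence to $I$ requires all these states to be labelled with the side containing $I$. For a class independent of $I$, this has probability at most $1/2$. Lemma 1, with $\Lambda=3bN$, gives $3/4\le1/2+2^{3bN-K}$. □

### B. One Automaton in the Fair Environment

Fix a class of $Q_v$. Choose a side whose stationary probability in this class is at least $1/2$, and call it *heavy*. Let $Z(n)$ count the heavy choices in the first $n$ steps of the chain.

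For $0<\gamma\le1/4$, call a positive integer $y$ *$\gamma$-regular* if $E_sZ(y)\ge\gamma y$ for every initial state $s$ of the class.

**Lemma 2:** The following hold within the class.

(i) Every $y\ge2^{\Lambda+2}$ is $1/4$-regular.

(ii) If $y$ is $\gamma$-regular, then from *every* state, with probability at least $9/10$, we have $Z(n)\ge\gamma n/4$ for all $n\ge16y/\gamma$.

(iii) If $2y$ is not $\gamma$-regular, then from *some* state, with probability at least $9/10$, we have $Z(n)\le20\gamma n$ for all $n\le y$.

(iv) From *some* state, with probability at least $9/10$, we have $Z(n)\ge n/20$ for all $n$.

*Proof:* (i) Averaging over the stationary distribution gives a state $s$ with $E_sZ(y)\ge y/2$. If $\tau$ is the hitting time of $s$, then $Z(y)\ge Z(\tau+y)-Z(\tau)-\tau$. By (4), the expectation of the right side is at least $y/2-2^\Lambda\ge y/4$.

(ii) Since $e^{-z}\le1-z/2$ on $[0,1]$, the sequence $\exp(\gamma k/2-Z(ky)/y)$ is a supermartingale. With probability at least $1-e^{-3}>9/10$, it never exceeds $e^3$. On this event, $Z(n)\ge\gamma n/2-4y$ for all $n$, which gives the claim.

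Parts (iii) and (iv) use the standard covering argument from the proof of the maximal ergodic theorem. If each marked time begins an interval with some property, then the marked times can be covered by *disjoint* intervals with that property. One repeatedly takes the interval that begins at the first uncovered marked time.

(iii) Start from a state with $E_sZ(2y)<2\gamma y$. Mark $t\le y$ if it begins an interval of length at most $y$ in which the heavy fraction exceeds $20\gamma$. By covering, at most $Z(2y)/(20\gamma)$ times are marked, and this has expectation less than $y/10$. Some fixed $t$ is thus marked with probability less than $1/10$. Conditioning on the state at time $t$ gives the required state.

(iv) Start in stationarity and fix $k$. Mark $t$ if it begins an interval of length at most $k$ in which the heavy fraction is less than $1/20$. By covering, at most $(n+k)/20$ of the first $n$ times are both marked and heavy. Let $n\to\infty$ and then $k\to\infty$. We find that, with probability at most $1/20$, the first choice is heavy and $Z(n)<n/20$ for some $n$. Since the first choice is heavy with probability at least $1/2$, some heavy state has the required property. □

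### C. The Square-Root Barrier

**Theorem 5:** There is a sequence $\eta_K\to0$ with the following property. Suppose that a silent hierarchy satisfies either

(a) $\nu\ge2^{-b}$ and $3bN\le10^{-3}\sqrt{K\log K}$, or

(b) $3bN\le\log K-20$, with any $\nu\in[0,1/4]$.

Then, in some $E_i$, its expected long-run fraction of steps on the best action is at most $\eta_K$.

For fixed $\nu>0$, we may increase $b$ to a constant with $2^{-b}\le\nu$. Part (a) therefore matches Theorem 3(b).

*Proof:* We prove (a) first. Assume throughout that $K$ is sufficiently large, and set

$$\Lambda=\lfloor10^{-3}\sqrt{K\log K}\rfloor,\qquad L=\lceil\Lambda/\log K\rceil,\qquad G=\lceil K^{1/4}\rceil,\qquad\gamma=\frac1{40G},$$

$$B=6\lceil\log K\rceil,\qquad D=\lfloor K/(4B)\rfloor,\qquad H=K-2BD\ge K/2.$$

Divide the heights above $H$ into $2B$ blocks of $D$ consecutive heights, numbered from the bottom.

*Step 1: A typical path.* Fix a class at every node. Let $y_v$ be the least power of two that is $\gamma$-regular for the class at $v$. By Lemma 2(i), $1\le y_v\le2^{\Lambda+2}$.

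Given a leaf, call a node on its path *friendly* if its heavy side is inward, and *hostile* otherwise. For each block and each power of two $1\le\theta\le2^{\Lambda+2}$, consider the path nodes of the block with $y_v\ge\theta$, and those with $y_v\le\theta$. Call the leaf *typical* if, in each of these sets, the numbers of friendly and hostile nodes differ by at most $D/4$.

Reveal a uniform leaf from the root downward. Given the path so far, the current node is friendly with probability $1/2$. By Azuma's inequality, the leaf is atypical with probability at most

$$8B(\Lambda+3)e^{-D/32}=o(1).\tag{5}$$

Fix a typical leaf $i$. Any of the above sets with at least $D/2$ nodes contains at least $D/8$ nodes of each kind. In particular, this holds for an entire block.

Let $\theta_j$ be a median value of $y_v$ among the path nodes of block $j$. There is a $j\le B-3$ with

$$\theta_{j+2}\le2^L\theta_j.\tag{6}$$

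Otherwise, $\log\theta_j$ would increase by more than $(B/2-1)L\ge2\Lambda$ over the blocks $1,3,\dots,B-1$, which is impossible.

Since $L=o(D)$, we can select the following four groups of path nodes, listed from the bottom up:

- $S_1$: $8L$ friendly nodes of block $j$ with $y_v\ge\theta_j$;
- $S_2$: $120L$ hostile nodes of block $j+1$;
- $S_3$: at least $D/8$ hostile nodes of block $j+2$ with $y_v\le\theta_{j+2}$;
- $S_4$: at least $BD/8$ hostile nodes of the blocks $B+1,\dots,2B$.

*Step 2: Measuring a delay.* Work in $E_i$. Start from any configuration in which every $v_h$ with $h>H$ lies in its fixed class. Using the isolated runs of the nested subtrees, define $X_H=2N$ and

$$X_h=\sup\{n:\ v_h\text{ goes inward at most }X_{h-1}\text{ times in its first }n\text{ activations}\}.$$

Thus $X_K$, which may be infinite, is the number of steps before the $(2N+1)$-st activation of $v_H$. From the definition,

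$$X_h\ge X_{h-1}+\#\{\text{outward choices among the first }X_{h-1}\text{ choices of }v_h\}.\tag{7}$$

We shall prove that, from every such configuration,

$$\Pr\big(X_K\ge2^{K/1000}\big)\ge2^{-K/2000}.\tag{8}$$

*Step 3: A change of measure.* We modify the process in two ways.

First, we replace the responses coming from the subtree of $v_H$ by fair coins. The variable $X_K$ depends on that subtree only through its first $2N$ responses. Each string of these responses originally had probability at least $4^{-2N}$. The replacement therefore increases the probability in (8) by a factor of at most $2^{2N}$.

Second, we *steer* each node of $S_1\cup S_2$. Its first transitions are forced to follow a shortest $Q_v$-path to a target state, whatever the responses, after which it runs freely. Given either response, every transition allowed by $Q_v$ has probability at least $\nu2^{-b}\ge4^{-b}$. Each steered node thus increases the probability of any event by a factor of at most $4^{bN}\le2^\Lambda$. This is the only use of reading errors.

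The target in $S_2$ is the state given by Lemma 2(iv). The target in $S_1$ is the state given by Lemma 2(iii) with $y=y_v/4$, which applies by the minimality of $y_v$. If $y_v<4$, the target is arbitrary.

In the modified process, all responses received by the nodes $v_h$ with $h>H$ are fair and independent. Each such node therefore follows its chain $Q_v$ once any steering has ended.

*Step 4: Growth of the delay.* For a selected node $v=v_h$, write $X=X_{h-1}\ge2N$. Lemma 2 supplies an event of probability at least $9/10$ on which the following holds.

- **In $S_1$:** $X_h\ge\min(GX,y_v/4)$. This is trivial if $y_v<4$. Otherwise, let $n$ be this minimum. The first $n$ choices include at most $N+20\gamma n\le N+X/2\le X$ inward ones.
- **In $S_2$:** $X_h\ge X+(X-N)/20\ge(41/40)X$, by (7) and part (iv).
- **In $S_3$:** $X_h\ge(1+1/(160G))X$ provided that $X\ge640Gy_v$, by (7) and part (ii).
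- **In $S_4$:** $X_h\ge(17/16)X$ provided that $X\ge2^{\Lambda+8}$, by (7) and parts (i) and (ii).

Each event of Lemma 2 controls all the relevant lengths at once, so it does not matter that $X$ is random. We also need no independence between nodes. By Markov's inequality, more than half the events in a given group fail with probability at most $1/5$. Hence, with probability at least $1/5$, at least half the events occur in each of the four groups.

Suppose that this happens. The delay never decreases with the height, so we can follow it upward.

1. After $S_1$, it is at least $\theta_j/4$, because $G^{4L}\ge2^\Lambda\ge\theta_j/4$.
2. The group $S_2$ multiplies it by at least $(41/40)^{60L}\ge4^L$. By (6), it is then at least $2^{L-2}\theta_{j+2}\ge640G\theta_{j+2}$.
3. The proviso for $S_3$ now holds. After $S_3$, the delay is at least $(1+1/(160G))^{D/16}\ge2^{\Lambda+8}$, because $D/G$ has order $K^{3/4}/\log K$.
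4. The proviso for $S_4$ now holds. Since $BD\ge K/5$, we obtain $X_K\ge(17/16)^{K/80}\ge2^{K/1000}$.

Undoing the change of measure, the probability in (8) is at least $\frac15\,2^{-2N-128L\Lambda}$. Since $2N+128L\Lambda\le128\cdot10^{-6}K+o(K)$, this proves (8).

*Step 5: The long-run fraction.* Once the nodes above height $H$ on the path are in their classes, they remain there. From then on, divide time into cycles, each ending with the $(2N+1)$-st activation of $v_H$ within it.

By (8), each cycle has conditional probability at least $2^{-K/2000}$ of lasting at least $2^{K/1000}$ steps. By the strong law for bounded martingale differences, the long-run fraction of steps that activate $v_H$ is almost surely at most $(2N+1)2^{-K/2000}$. If a cycle never ends, the fraction is zero. The same bound holds for the leaf $i$.

Finally, take $I$ uniform and use the classes of Lemma 1, which are independent of $I$. If $I$ is played only finitely often, its fraction is zero. Otherwise all its ancestors are activated infinitely often. Outside an event of probability at most $2^{\Lambda-H}$, those above height $H$ then enter their classes. Together with (5), this bounds the expected fraction by

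$$2^{\Lambda-H}+8B(\Lambda+3)e^{-D/32}+(2N+1)2^{-K/2000}=o(1).$$

Some $E_i$ does no better than this average, which proves (a).

For (b), take $\Lambda=3bN$, start from $X_H=2^{\Lambda+8}\le K/4096$, and use only the group $S_4$. No node is steered. The probability in (8) is at least $\frac45\,2^{-K/4096}$, and Step 5 applies with $X_H$ in place of $2N$. □

## V. Conclusions

A hierarchy can remove the machine-accuracy obstacle completely. With two bits trickling up, one finite deterministic automaton handles any number of actions in optimal time. Without messages, no fixed machine size and accuracy suffice. Estimate-free hierarchies nevertheless learn well: $N$ states handle $2^{\Theta(N)}$ actions if convergence is required, and $2^{\Theta(N^2/\log N)}$ if long-run optimality is enough, under the conditions of Theorems 3(b) and 5(a).

Two questions about long-run optimality remain open.

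1. When $\nu=0$, our bounds for split Environments at fixed accuracy are $\Omega(\log K)$ and $O(\sqrt{K\log K})$. Automata that read exactly the same responses might coordinate their mistakes, and our steering argument does not exclude this.
2. When $\nu>0$ and the Environment is merely separated, a factor $\sqrt{\log K}$ remains between the bounds.
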